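# Debiased Causal Mediation Analysis from Pooled Specimens: The Optimal Number of Genome-Wide Assays

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for mediation analysis with ultra-high-dimensional mediators assume that each of the $n$ subjects receives a genome-wide assay. We ask how many such assays are needed if they may be run on pooled specimens and a small panel of mediators may be measured in everyone. We work in the sparse linear model with treatment interactions of Bo, Ghassami and Mukherjee. With exact assays, $(1+o(1))\log n/\{4\log(1/\rho)\}$ assays are necessary and sufficient for $\sqrt n$-consistent estimation of the mediation functional. Here $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and $\kappa$ is the condition number of the treated-arm design. The same number yields asymptotically exact confidence intervals. If the laboratory work must be done in $R$ stages, and the sparsity and log-dimension are subpolynomial, the required number is $n^{1/(2R)+o(1)}$. When the outcome and balancing coefficients are $k$-sparse in dimension $d$, the minimax rate from $T$ assays is $n^{-1/2}+(k\log d/T)^R$. In that case we also determine the cost of assay noise up to a factor $\log n$.

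## 1 Introduction

Causal mediation analysis splits the effect of a treatment into a part that passes through measured intermediate variables and a part that does not. In epigenetic studies the intermediates are methylation levels at hundreds of thousands of sites. The theory of inference for this setting starts from the full $n\times q$ matrix of mediators. Producing that matrix takes one genome-wide assay per subject, which is often a main cost of the study.

Bo, Ghassami and Mukherjee (2024), henceforth BGM, construct an asymptotically normal estimator of the mediation functional with ultra-high-dimensional covariates and mediators. One feature of their construction has a laboratory interpretation. The control-arm mediators enter only through one weighted average over subjects and through the few mediators selected by the outcome regression. A weighted average is what an assay returns on a mixture of specimens. The control arm therefore needs only a few pooled assays and a small targeted panel. The treated arm is used in full, for a Lasso and for balancing weights.

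How many genome-wide assays does the whole analysis need? We have found no treatment of this question.

**Our contribution:** We call a genome-wide assay on a pool an *array*. A *stage* is a batch of arrays followed by targeted measurements. Let $k$ be the sparsity of the outcome regression. The table gives the number of exact arrays needed for $\sqrt n$-consistency. Section 5 states the conditions.

| Design | Number of arrays |
|---|---|
| Existing estimators | $n$ |
| No pooling, any number of stages | at least of order $\sqrt n\,k\log q/\log n$ |
| Pooling, $R$ stages | $n^{1/(2R)+o(1)}$ |
| Pooling, $R$ stages, sparse balancing coefficients | of order $n^{1/(2R)}k\log q$ |
| Pooling, any number of stages | $(1+o(1))\log n/\{4\log(1/\rho)\}$ |

The last three rows have matching upper and lower bounds, and the lower bounds cover all adaptive designs. Pooling alone or adaptivity alone leaves a cost of about $\sqrt n$ arrays. Together they make the cost logarithmic.

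The last row is attained under BGM's sparsity condition, and without their $\ell_1$ bound on the balancing coefficients. The bias is a product of two errors, each of which must fall to $n^{-1/4}$. We show that one array can reduce both errors by the factor $\rho$, even when the balancing problem has no sparse solution.

Section 2 defines the problem, Section 3 gives the estimator, and Section 4 analyzes its bias. Section 5 states the results and Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Work

Inference with high-dimensional mediators is studied by Zhou et al. (2020), Guo et al. (2022), BGM, Qi and Zhang (2026), and Lahiry et al. (2026). All use individual-level mediator data. Our final estimating formula and control-arm weights are BGM's, which build on Athey et al. (2018).

Pooling is an established way to save assays (Weinberg and Umbach, 1999; Sham et al., 2002; Docherty et al., 2009). Thomas et al. (2009) review designs that screen genome-wide and then follow up selected markers. Kluger and Bates (2026) treat multiwave sampling of subjects. Murata and Suzuki (2018) study sparse regression with few observed attributes per subject. These works do not determine the number of pooled assays needed for a high-dimensional functional.

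Our tools come partly from optimization. Sparse regression can be solved with logarithmically many gradient evaluations (Foucart, 2011; Agarwal et al., 2012), which already suggests an $O(\log n)$ upper bound. The factor $\rho$ is the classical Chebyshev rate (Saad, 2003), and its squaring for bilinear forms is familiar from Golub and Meurant (2010). The iteration in Theorem 2(a) is the subsampled-Hessian idea of Pilanci and Wainwright (2016), Wang et al. (2017) and Jordan et al. (2019).

Our lower bound uses a chain in the manner of Nemirovski and Yudin (1983), hidden at random as in Woodworth and Srebro (2016). We combine it with sparse-mixture calculations as in Cai and Guo (2017), and with truncated likelihood ratios as in Simchowitz et al. (2018). Braverman et al. (2020) and Dereziński et al. (2026) bound the number of matrix–vector products needed to solve linear systems. In our problem the matrix is a random sample, many of its columns can be read outright, and stages can be traded against arrays.

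## 2 Notations and Problem Setting

We write $\|v\|$ for the Euclidean norm, and $v_S$ for $v$ with its entries outside $S$ set to zero. Put $\|v\|_{[j]}=\max_{|S|\le j}\|v_S\|$. The map $H_j$ keeps the $j$ entries of largest magnitude. For a matrix $G$, the principal submatrix on $S$ is $G_S$, and $G_S^{-1}v_S$ is padded with zeros. Constants $c,C$ may change between occurrences.

There are $n$ i.i.d. units, with covariates $X\in\mathbb R^p$, treatment $A\in\{0,1\}$, mediators $M\in\mathbb R^q$ and outcome $Y$. Put $W=(X,M)$ and $d=p+q$. We need two of BGM's four equations:
$$
M=BX+U\quad\text{if }A=0,\qquad Y=W^\top\phi+\epsilon\quad\text{if }A=1,\qquad \phi=(\beta,\gamma).
$$
The target is their mediation functional
$$
\theta=\bar X^\top(\beta+b),\qquad b=B^\top\gamma .
$$
Under the identification conditions of Imai et al. (2010), this is the mean of $Y^{(1,M^{(0)})}$ at the sample covariates. BGM estimate the other two means in the natural direct and indirect effects without mediator data. All assays are therefore spent on $\theta$.

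The variables $(X_i,A_i,Y_i)$ are observed for all units. The mediators are accessed in two ways.

- An **array** chooses a probability vector $w$ on the units and returns $\sum_iw_iM_i$, plus independent $N(0,\varsigma^2I_q)$ noise. We take $\varsigma=0$ unless stated otherwise.
- A **probe** chooses a mediator $j$ and returns $(M_{ij})_{i\le n}$. Covariates count as already probed.

A *stage* is a batch of arrays followed by a batch of probes, and either batch may be empty. A $(T,R,r)$-*design* uses at most $T$ arrays, $R$ stages and $r$ probes, and then reports an estimate $\hat\theta$. Each choice may be randomized and may depend on everything observed so far.

A signed sum $\sum_iw_iM_i$ costs two arrays, one for each sign. With exact arrays it costs one, once the uniform pool has been measured, because a constant can be added to $w$.

## 3 Debiased Estimator from Pooled Specimens

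Take disjoint sets of units $\mathcal D_1,\mathcal D_2$, and put $n_1=|\mathcal D_1|$ and $\lambda=\sqrt{\log d/n_1}$. The $n_{t,j}$ treated units in $\mathcal D_j$ have data $(\mathbf W_j,\mathbf y_j)$. The $n_{c,j}$ controls have data $(\mathbf X_{c,j},\mathbf M_{c,j})$. Put
$$
G_j=\mathbf W_j^\top\mathbf W_j/n_{t,j},\qquad \hat c=\mathbf W_1^\top\mathbf y_1/n_{t,1}.
$$
Let $\bar X_{(1)}$ be the covariate mean over $\mathcal D_1$, and let $\bar X_{(2)}=\bar X$. For a large constant $C_1$, BGM's control weights are
$$
\tau_j=\arg\min\Big\{\|\tau\|:\ \|\bar X_{(j)}-\mathbf X_{c,j}^\top\tau\|_\infty\le C_1\sqrt{\log d/n_{c,j}},\ \ \|\tau\|_\infty\le n_{c,j}^{-3/4}\Big\}.
$$
Put $a_j=(\bar X_{(j)},\mathbf M_{c,j}^\top\tau_j)$ and $z_X=\bar X-\mathbf X_{c,2}^\top\tau_2$.

Given vectors $\hat\phi=(\hat\beta,\hat\gamma)$ and $\hat\eta$ in $\mathbb R^d$, define
$$
\hat b\in\arg\min_v\Big\{\frac{\|\mathbf M_{c,2}\hat\gamma-\mathbf X_{c,2}v\|^2}{2n_{c,2}}+C_1\lambda\|v\|_1\Big\},
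$$
$$
\hat\theta=a_2^\top\hat\phi+z_X^\top\hat b+\hat\eta^\top\mathbf W_2^\top(\mathbf y_2-\mathbf W_2\hat\phi)/n_{t,2}.\tag{1}
$$
This is BGM's formula, with treated weights $\mathbf W_2\hat\eta/n_{t,2}$. It requires only probes of the supports of $\hat\phi$ and $\hat\eta$. The arrays serve to find these two vectors. If the support of $x$ has been probed, then $G_jx$ is a signed sum of the $W_i$ with known weights, so it costs one array.

Our building block is a **cycle**, which approximately solves $G\delta=g$ using few columns. It has integer parameters $m,L\ge2$ and input $(G,g,K,S_0)$, where $|S_0|\le K$. Put $v_1=g$ and $P_1=\{1,\dots,d\}$. For $t=1,\dots,m$:

1. Form $S_t$ by adding to $S_{t-1}$ the $KL^{m-t+1}$ indices in $P_t\setminus S_{t-1}$ at which $|v_t|$ is largest.
2. Put $x_t=(v_t)_{S_t}$ and $v_{t+1}=Gx_t$.

The output is $\delta=G_{S_m}^{-1}g_{S_m}$. The screening sets $P_2,\dots,P_m$ are supplied from outside. For $t\ge2$ the cycle uses $v_t$ only on $P_t\cup S_{t-1}$, where it can be computed from probes.

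**Algorithm 1.**

**Step 0.** Let $\mathcal D_1$ be the first $\lceil n^{3/4}\sqrt{sk\log d}\rceil$ units and $\mathcal D_2$ the rest, where $s$ bounds the row sparsity of $B$. Set $K=\lceil k\sqrt n\rceil$, $\hat\phi=\hat\eta=0$ and $g=a_1$. Repeat Steps 1–3 $J$ times.

**Step 1.** Obtain the current vectors $\hat c-G_1\hat\phi$ and $g$, using two arrays.

**Step 2.** Run the cycles $(G_1,\hat c-G_1\hat\phi,k,\operatorname{supp}\hat\phi)$ and $(G_2,g,K,\emptyset)$ side by side, probing each selected index. Primes refer to the second cycle. For $t<m$, draw $\xi$ uniformly from $[-1,1]$ and use one array to measure
$$
G_1x_t/\|x_t\|+\xi\,G_2x_t'/\|x_t'\|\qquad(0/0=0).
$$
Probe the indices of its $N=2(8L)^3KL^m$ entries of largest magnitude. They form $P_{t+1}$ for both cycles.

**Step 3.** Update $\hat\phi\leftarrow H_k(\hat\phi+\delta)$, $\ \hat\eta\leftarrow\hat\eta+\delta'$ and $g\leftarrow H_K(g-G_2\delta')$.

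**Return** the estimator (1).

Counting the uniform pool, the algorithm uses $1+J(m+1)$ arrays.

## 4 Bias Analysis

For $i\in\mathcal D_2$, let $(\omega_i,\varepsilon_i)$ be $(\tau_{2,i},U_i^\top\gamma)$ if $A_i=0$, and $(W_i^\top\hat\eta/n_{t,2},\epsilon_i)$ if $A_i=1$. Put $V=\sum_i\omega_i\varepsilon_i$.

**Proposition 1.** *For any $\hat\phi$ and $\hat\eta$,*
$$
\hat\theta-\theta=V+z_X^\top(\hat b-b)+(a_2-a_1)^\top(\hat\phi-\phi)+(a_1-G_2\hat\eta)^\top(\hat\phi-\phi).
$$

The last term determines the number of arrays. Since $\hat\phi-\phi$ is sparse, the imbalance $a_1-G_2\hat\eta$ needs to be small only on sets of size $O(k)$. Step 3 can therefore discard its small entries permanently. This is why $\hat\eta$ does not have to approach a sparse vector.

## 5 Theoretical Analysis

### 5.1 Assumptions

Fix $\kappa>1$ and a constant $C_0$ that is sufficiently large in terms of $\kappa$. Put $\Omega=\mathbb E[WW^\top\mid A=1]$ and $\mu_X=\mathbb EX$.

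**Assumption 1 (Covariates and errors).**

1. For $a=0,1$, $\mathbb P(A=a)\ge1/C_0$, and $W$ has sub-Gaussian norm at most $C_0$ given $A=a$.
2. The eigenvalues of $\Omega$ and $\mathbb E[XX^\top\mid A=0]$ are at least $1/C_0$. The condition number of $\Omega$ is at most $\kappa$, and $\|\mu_X\|_\infty\ge1/C_0$.
3. Both $U$ given $(X,A=0)$ and $\epsilon$ given $(W,A=1)$ are centered, with sub-Gaussian norm at most $C_0$. The conditional variance of $\epsilon$ is at least $1/C_0$.

**Assumption 2 (Sparsity).** We have $\|\phi\|_0\le k$, $\|\phi\|\le C_0$ and $\|B\|_{\rm op}\le C_0$. Each row of $B$ has at most $s$ nonzero entries and $\ell_1$ norm at most $C_0$. Finally, $s,k\ge1$, $d\ge n$ and $sk\log d=o(\sqrt n)$.

Let $\mathcal P$ be this class of laws. For suitable constants, BGM's assumptions, including overlap, imply ours. Put
$$
a^*=(\mu_X,B\mu_X),\qquad \eta^*=\Omega^{-1}a^*,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad T^*=\frac{\log n}{4\log(1/\rho)}.
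$$
We call $\eta^*$ the balancing coefficients. Let $\mathcal P_1\subset\mathcal P$ impose BGM's further condition $\|\eta^*\|_1\le C_0$. Let $\mathcal P_0\subset\mathcal P$ impose $\|\eta^*\|_0\le k$ instead.

Designs may depend on $C_0,\kappa,s,k$ and $\varsigma$. All limits are uniform over the stated class.

**Lemma 1.** *Suppose $n_1\ge n^{3/4}\sqrt{sk\log d}$ and $|\mathcal D_2|\ge\lfloor n/3\rfloor$. Over $\mathcal P$, with probability tending to one, every $2k$-sparse $\hat\phi$ and every $\hat\eta$ satisfy*
$$
\lambda\|\hat b-b\|_1\le C(sk\lambda^2+\|\hat\phi-\phi\|^2),
$$
$$
|\hat\theta-\theta-V|\le C(sk\lambda^2+\|\hat\phi-\phi\|^2)+|(a_1-G_2\hat\eta)^\top(\hat\phi-\phi)|.
$$
*Moreover $sk\lambda^2=o(n^{-1/2})$.*

### 5.2 Inference with Logarithmically Many Arrays

Let $\hat\varepsilon_i$ be $M_i^\top\hat\gamma-X_i^\top\hat b$ for controls and $Y_i-W_i^\top\hat\phi$ for treated units. Put $\hat\sigma^2=n\sum_{i\in\mathcal D_2}\omega_i^2\hat\varepsilon_i^2$. Computing it requires no further assays.

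**Theorem 1.** *The parameters $(m,L,J)$ can be chosen so that Algorithm 1 uses $(1+o(1))T^*$ arrays and $o(n)$ probes, and over $\mathcal P$,*
$$
\frac{\sqrt n(\hat\theta-\theta)}{\hat\sigma}\xrightarrow{d}N(0,1),\qquad\hat\sigma=O_p(1),\qquad \hat\eta^\top G_2\hat\eta\le a^{*\top}\Omega^{-1}a^*+o_p(1).
$$

BGM show that their treated weights are asymptotically equivalent to those given by $\eta^*$, and $\eta^{*\top}\Omega\eta^*=a^{*\top}\Omega^{-1}a^*$. Under homoskedasticity, the treated-arm variance in Theorem 1 is therefore asymptotically no larger than theirs. The control weights solve their program.

### 5.3 A Fixed Number of Stages

**Theorem 2.** *Fix $R\ge1$.*

*(a) Let $\varsigma\in[0,1]$ and $C_2k\log d\le T\le n$, for a large constant $C_2$. There is a $(T,R,2kR)$-design such that, over $\mathcal P_0$,*
$$
\hat\theta-\theta=O_p\Big\{n^{-1/2}+\Big(\frac{k\log d}{T}\Big)^R+\varsigma^2\,\frac{k\log d}{T}\Big\}.
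$$

*(b) Let $k\log d=n^{o(1)}$ and $\iota>0$. There is an $(n^{1/(2R)+\iota},R,n)$-design such that $\hat\theta-\theta=O_p(n^{-1/2})$ over $\mathcal P$.*

Part (b) accepts crude balancing weights. It uses arrays to locate the coordinates at which an error in $\hat\phi$ would matter, and then corrects $\hat\phi$ at those coordinates. All our designs run in polynomial time.

### 5.4 Lower Bounds and Optimality

Call an error level $\psi$ *unavoidable* over a class if every design under consideration satisfies $\sup\mathbb P(|\hat\theta-\theta|\ge c\psi)\ge1/2-o(1)$. The supremum is over the class, and $c>0$ depends only on $\kappa$.

**Theorem 3.** *Let $q\ge n^6$ and $r\le q^{1/4}$. The quantities $T,R,h$ below may depend on $n$.*

*(a) For $(T,R,r)$-designs and any integer $h\ge1$ with $2Rh+2\le k$, the error level*
$$
\min\Big\{\rho^2,\ \frac{h\log q}{8(T+\log n)}\Big\}^R
$$
*is unavoidable over $\mathcal P_0$. The laws used satisfy $\|\eta^*\|_1\le C_\kappa\sqrt h$.*

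*(b) Let $k\ge4$, and allow any number of stages. With noisy arrays, the error level $\min\{1,\varsigma^2k\log q/(T\log n)\}$ is unavoidable over $\mathcal P_0$. If every array is exact but is run on a single specimen, then $\min\{1,k\log q/(T\log n)\}$ is unavoidable.*

The laws used are randomized trials with Gaussian homoskedastic errors. Part (a) also covers noisy arrays, because a design with exact arrays can add the noise itself.

**Corollary 1.** *Let $q\ge n^6$, $\log d\asymp\log q$ and $n\le r\le q^{1/4}$.*

1. *Suppose $k/\log n\to\infty$. The least number of arrays permitting $\sqrt n$-consistency over $\mathcal P$, or over $\mathcal P_1$, is $(1+o(1))T^*$.*
2. *Suppose $R$ is fixed, $k\ge2R+2$ and $k\log d=n^{o(1)}$. With $R$ stages, that number is $n^{1/(2R)+o(1)}$.*
3. *Suppose $R$ is fixed, $k\ge2R+2$ and $C_2k\log d\le T\le n$. The minimax rate in probability over $\mathcal P_0$ is $n^{-1/2}+(k\log d/T)^R$.*

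## 6 Conclusion

With exact assays, inference on the mediation functional needs only logarithmically many genome-wide measurements. We have found the leading constant, and the price of limiting the number of stages.

The results have limits. The constants in Algorithm 1 are very large, so it establishes what is possible and is not a laboratory protocol. We assume exact probes, exact mixing proportions and known sparsity bounds. Array noise of fixed size restores a cost of about $\varsigma^2\sqrt n\,k\log q$ arrays, and our two bounds on this cost differ by a factor $\log n$. For fixed $R$ and dense $\eta^*$, the dependence on $k$ remains open.

## A Proof of Proposition 1

Since $\mathbf M_{c,2}\gamma=\mathbf X_{c,2}b+\mathbf U\gamma$, we have $a_2^\top\phi=\theta-z_X^\top b+\tau_2^\top\mathbf U\gamma$. The last term of (1) equals $\hat\eta^\top\mathbf W_2^\top\boldsymbol\epsilon/n_{t,2}-\hat\eta^\top G_2(\hat\phi-\phi)$. Substitute both into (1), and add and subtract $a_1^\top(\hat\phi-\phi)$. ∎

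## B Proof of Results from Section 5

Lemmas 2–4 are stated and proved in Appendix C.

### B.1 Proof of Lemma 1

We use the following bound (Vershynin, 2012, Remark 5.40). Take $n'$ i.i.d. vectors in $\mathbb R^j$ of bounded sub-Gaussian norm, and let $j+x\le Cn'$. With probability at least $1-2e^{-x}$, their sample second-moment matrix is within $C\sqrt{(j+x)/n'}$ of its mean in operator norm.

This bound, Bernstein's inequality and union bounds show that the following event $\mathcal G$ has probability tending to one.

- **(G1)** For every $F$ with $|F|\le\lambda^{-2}$, each arm-by-fold Gram matrix of $W$, restricted to $F$, is within $C\lambda\sqrt{|F|}$ of its mean.
- **(G2)** The weights $\tau_j$ exist, $n_{c,j}\|\tau_j\|^2\le C$, and $\max_i\|W_i\|_\infty\le C\sqrt{\log d}$.
- **(G3)** The vectors $\hat c-G_1\phi$, $(G_2-\Omega)\eta^*$, $\mathbf X_{c,2}^\top\mathbf U\gamma/n_{c,2}$, $z_X$ and $a_j-a^*$ have sup norm at most $C\lambda$.

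For (G2), the vector $\mathbf X_{c,j}\mathbb E[XX^\top\mid A=0]^{-1}\mu_X/n_{c,j}$ is feasible and has the stated norm. For (G3), the mediator block of $a_j-a^*$ is $B(\mathbf X_{c,j}^\top\tau_j-\mu_X)+\mathbf U^\top\tau_j$, and $\tau_j$ depends only on covariates and treatments.

Work on $\mathcal G$. Put $\Delta=\hat b-b$ and $\|\Delta\|_n=\|\mathbf X_{c,2}\Delta\|/\sqrt{n_{c,2}}$. The Lasso response is $\mathbf X_{c,2}b+\mathbf U\gamma+\mathbf M_{c,2}(\hat\gamma-\gamma)$, and $\|b\|_0\le sk$. By (G1) and (G3), the basic inequality gives
$$
\tfrac12\|\Delta\|_n^2+\tfrac12C_1\lambda\|\Delta\|_1\le C\|\hat\phi-\phi\|\,\|\Delta\|_n+2C_1\lambda\sqrt{sk}\,\|\Delta\|.
$$
Split $\Delta$ into blocks of $sk$ entries in decreasing order of magnitude. The block norms sum to at most $\|\Delta\|+\|\Delta\|_1/\sqrt{sk}$. Applying (G1) to pairs of blocks gives
$$
\|\Delta\|\le C\|\Delta\|_n+o(1)\|\Delta\|_1/\sqrt{sk}.
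$$
Substitution proves the first claim.

The second claim follows from Proposition 1, (G3) and $\lambda\|\hat\phi-\phi\|_1\le3k\lambda^2+\|\hat\phi-\phi\|^2$. Finally, $sk\lambda^2\le n^{-3/4}\sqrt{sk\log d}=o(n^{-1/2})$. ∎

### B.2 Proof of Theorem 1

Fix $\kappa_1\in(\kappa,2\kappa]$, and define $\rho_1$ from $\kappa_1$ as $\rho$ is defined from $\kappa$. Fix $m$ so large that $\bar\rho=6\kappa_1^{3/2}\rho_1^m\le1/2$. Constants may depend on $m$ and $L$.

Condition on data in $\mathcal G$. Expectations in the next three paragraphs are over the algorithm's randomness. Since $K\lambda^2\to0$, all principal submatrices of $G_1$ and $G_2$ of order at most $3N$ have spectrum in a common interval $[\Lambda/\kappa_1,\Lambda]$, with $\Lambda\asymp1$. By Lemma 3, the quantities $\pi_t$ in Lemma 2 have conditional mean at most $L^{-1/2}$ in both cycles. For $L$ large, each cycle therefore has $\mathbb E[\chi\mid\text{past}]\le3\sqrt{\kappa_1}\rho_1^m$.

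**Outcome regression.** Iterating Lemma 2(i) with $x^*=\phi$ gives
$$
\mathbb E\|\hat\phi-\phi\|\le C(\bar\rho^{J}+\sqrt k\,\lambda).\tag{2}
$$

**Balancing.** Let $g_j$ and $\delta_j$ be the input and output of the $j$th balancing cycle. Put $\bar K=2KL^m$ and $\Gamma_j=\|g_j\|_{[\bar K]}$. Then $\Gamma_1\le\|a^*\|+o(1)$ and $\Gamma_{j+1}=\|g_j-G_2\delta_j\|_{[K]}$. By Lemma 2(ii), $\mathbb E\Gamma_{j+1}\le\bar\rho^{\,j}\Gamma_1$. Now write
$$
a_1-G_2\hat\eta=g_{J+1}+\sum_{j\le J}(g_j-G_2\delta_j-g_{j+1}).
$$
The $j$th summand consists of the entries discarded by $H_K$, so its sup norm is at most $\Gamma_{j+1}/\sqrt K$. Since $\sqrt{k/K}\le n^{-1/4}$,
$$
\mathbb E\|a_1-G_2\hat\eta\|_{[2k]}\le C(\bar\rho^J+n^{-1/4}).\tag{3}
$$

**Size of the weights.** Each $\delta_j$ is $\bar K$-sparse, with norm at most $\kappa_1\Gamma_j/\Lambda$. Hence $\mathbb E\|\hat\eta\|_1\le C\sqrt K$. Let $S$ be the final set of the first balancing cycle. By (G1) and (G3),
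$$
\delta_1^\top G_2\delta_1=a_S^{*\top}\Omega_S^{-1}a_S^*+o(1)\le a^{*\top}\Omega^{-1}a^*+o(1).
$$
The triangle inequality gives
$$
(\hat\eta^\top G_2\hat\eta)^{1/2}\le(a^{*\top}\Omega^{-1}a^*)^{1/2}+o(1)+C'\sum_{j\ge2}\Gamma_j.\tag{4}
$$
Here $C'$ does not depend on $m$ or $L$, and the sum has mean at most $2\bar\rho\,\Gamma_1$.

**Normal limit.** Take the least $J$ with $\bar\rho^J\le n^{-1/4}/\log n$. By (2), (3) and Lemma 1, $\hat\theta-\theta=V+o_p(n^{-1/2})$.

Let $\mathcal H$ be generated by all $(X_i,A_i)$, the data in $\mathcal D_1$, the matrix $\mathbf W_2$ and the algorithm's randomness. The $\omega_i$ are $\mathcal H$-measurable. Given $\mathcal H$, the $\varepsilon_i$ are independent, centered and sub-Gaussian.

By (G2) and (4), $n\sum\omega_i^2=O_p(1)$. Also
$$
\sqrt n\max_i|\omega_i|=O_p\big(n^{-1/4}+\sqrt{K\log d/n}\big)=o_p(1).
$$
By (3) and $\|\mu_X\|_\infty\ge1/C_0$, some entry of $G_2\hat\eta$ has magnitude at least $1/(2C_0)$, with probability tending to one. Cauchy–Schwarz then gives $\hat\eta^\top G_2\hat\eta\ge c$. So $\sigma_n^2=n\operatorname{Var}(V\mid\mathcal H)$ is bounded away from zero. The conditional Berry–Esseen inequality yields $\sqrt nV/\sigma_n\xrightarrow{d}N(0,1)$.

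**Variance estimation.** By (G2), (2) and Lemma 1,
$$
\max_i|\hat\varepsilon_i-\varepsilon_i|\le C\sqrt{\log d}\,(\|\hat\phi-\phi\|_1+\|\hat b-b\|_1)=o_p(1).
$$
The sum $n\sum\omega_i^2\varepsilon_i^2$ has conditional mean $\sigma_n^2$, and conditional variance at most $Cn^2\sum\omega_i^4=o_p(1)$. Hence $\hat\sigma^2-\sigma_n^2=o_p(1)$.

**Cost.** There are $O(JK)=O(k\sqrt n\log n)=o(n)$ probes. The number of arrays divided by $T^*$ tends to $(m+1)\log(1/\rho)/\log(1/\bar\rho)$. As $m\to\infty$ and $\kappa_1\downarrow\kappa$, this limit tends to one and $\bar\rho\to0$.

All the bounds above are uniform over $\mathcal P$ for fixed $(\kappa_1,m,L)$. Letting these parameters vary sufficiently slowly with $n$ proves the theorem. ∎

### B.3 Proof of Theorem 2

Split the units into three nearly equal parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$. In stage 1, array $\lfloor T/(4C_0)\rfloor$ treated units of $\mathcal D_0$ individually. Call them the reference sample. All bounds below hold with probability tending to one.

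**Part (a).** Put $\alpha=\sqrt{k\log d/T}$. Fix $\kappa_1=2\kappa$, and choose $m,L$ so that $\chi\le1/4$ in Lemma 2 when every $P_t$ is the full index set.

Let $\tilde G$ be the reference Gram matrix, with $\varsigma^2$ subtracted from its mediator diagonal. As in (G1), its submatrices of order at most $2kL^m$ are within $C\alpha$ of those of $\Omega$, $G_1$ and $G_2$. For $C_2$ large, Lemma 2 applies to $\tilde G$.

We treat two systems in the same way: $(G,f,x^*)=(G_1,\hat c,\phi)$ and $(G_2,a_1,\eta^*)$. In both, $x^*$ is $k$-sparse and $\|f-Gx^*\|_\infty\le C\lambda$. Start from $x=0$, and do the following in each stage.

First, measure $f-Gx$ by running each of its two pools $\lfloor T/(8R)\rfloor$ times and averaging. While $\|x\|\le C$, the signed weights have bounded $\ell_1$ norm by Cauchy–Schwarz. The result $\hat g$ therefore has sup-norm error at most $C\varsigma\sqrt{\log d/T}$.

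Next, put $\tilde f=\tilde Gx+\hat g$, so that
$$
\tilde f-\tilde Gx^*=(\tilde G-G)(x-x^*)+(f-Gx^*)+\{\hat g-(f-Gx)\}.
$$
Apply the update in Lemma 2(i) to $(\tilde G,\tilde f)$ a total of $O(\log n)$ times. This needs no assays. It gives a $k$-sparse $x^+$ with
$$
\|x^+-x^*\|\le C\|\tilde f-\tilde Gx^*\|_{[k]}+n^{-1}\le C\big(\alpha\|x-x^*\|+\sqrt k\lambda+\varsigma\alpha\big).
$$
Finally, probe the support of $x^+$ and replace $x$ by $x^+$.

After $R$ stages, call the two iterates $\hat\phi$ and $\hat\eta$. Their errors, and hence also $\|a_1-G_2\hat\eta\|_{[2k]}$, are at most $C(\alpha^R+\sqrt k\lambda+\varsigma\alpha)$. Conditioning as in B.2, and also on $\mathcal D_0$ and the array noise, gives $V=O_p(n^{-1/2})$. Lemma 1 proves (a).

**Part (b).** We may assume $\iota<1/(8R)$. Run part (a) for the outcome system only, without repeating pools. This yields a $k$-sparse $\tilde\phi$. The error $\Delta=\phi-\tilde\phi$ is $2k$-sparse, with $\|\Delta\|\le n^{-1/4}$. The measurements below are made in the same $R$ stages, and $a_1$ is measured in stage 1.

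*Crude weights.* Split the reference sample into $J=\lceil C\log n\rceil$ equal parts, with Gram matrices $\tilde G_i$. Put $K=\lfloor T/\log^3d\rfloor$, and let $\Lambda$ be a constant bounding $\|\Omega\|_{\rm op}$. For $v\in\{a_1,e_1,\dots,e_d\}$, define
$$
g_1=H_K(v),\qquad g_{i+1}=H_K(g_i-\tilde G_ig_i/\Lambda),\qquad\eta(v)=\sum_{i\le J}g_i/\Lambda .
$$
The vector $g_i$ is independent of $\tilde G_i$. So Bernstein's inequality gives, for all $i$ and $v$,
$$
\|(\tilde G_i-\Omega)g_i\|_\infty\le C\|g_i\|\sqrt{J\log d/T}=o(\|g_i\|/\sqrt K).
$$
It follows that $\|g_{i+1}\|\le(1-c)\|g_i\|$ and $\|g_i-\Omega g_i/\Lambda-g_{i+1}\|_\infty\le C\|g_i\|/\sqrt K$. Since $\|g_1\|\le C$, summing over $i$ gives
$$
\|\eta(v)\|\le C,\qquad\|\eta(v)\|_0\le T,\qquad\|v-\Omega\eta(v)\|_\infty\le C/\sqrt K.
$$

Put $\hat\eta=\eta_0=\eta(a_1)$ and $\eta_j=\eta(e_j)$. Define the imbalances $z_0=a_1-G_2\eta_0$ and $z_j=e_j-G_2\eta_j$. All the $\eta_j$ are independent of $\mathcal D_2$. Hence each $z_j$ is within $C\lambda$, in sup norm, of a vector $\bar z_j$ with $\|\bar z_j\|\le C$. Moreover
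$$
\|z_j\|_\infty\le\nu:=C/\sqrt K,\qquad \nu^R=n^{-1/4-R\iota/2+o(1)}\gg\lambda .
$$

*Locating the relevant coordinates.* We build sets $S_t$ and scores $w^{(t)}$, starting from $S_1=\{0\}$ and $w^{(1)}_0=1$. In stage $t$, probe $S_t\setminus\{0\}$ and the supports of $\eta_j$ for $j\in S_t$.

For $t<R$, stage $t+1$ measures $C\log d$ independent copies of $\sum_{j\in S_t}\xi_jw_j^{(t)}z_j$, with standard normal $\xi_j$. Each copy costs one array. By chi-square concentration, we obtain numbers $\hat\varpi_\ell\in[\varpi_\ell,2\varpi_\ell]$ for all $\ell\le d$, where
$$
\varpi_\ell^2=\sum_{j\in S_t}(w_j^{(t)}z_{j\ell})^2 .
$$
Set
$$
w_\ell^{(t+1)}=\max\{\nu^R,\min(\nu^t,\hat\varpi_\ell)\},\qquad S_{t+1}=\{\ell:w_\ell^{(t+1)}>\nu^R\},
$$
and put $w^{(R+1)}\equiv\nu^R$. For $t\le R$, $j\in S_t$ and all $\ell$, we then have
$$
w_j^{(t)}\le\nu^{t-1},\qquad w_j^{(t)}|z_{j\ell}|\le w_\ell^{(t+1)}.\tag{5}
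$$

We claim that $\sum_{j\in S_t}(w_j^{(t)})^2\le C$. Suppose this holds at $t$, and let $\ell\in S_{t+1}$. Then
$$
\nu^{2R}<(w_\ell^{(t+1)})^2\le8\sum_{j\in S_t}(w_j^{(t)}\bar z_{j\ell})^2+C\lambda^2 .
$$
The last term is $o(\nu^{2R})$ and can be absorbed. Summing over $\ell$ proves the claim at $t+1$.

Thus $|S_t|\le C\nu^{-2R}$. The number of probes is $O(T)$ if $R=1$, and $O(T^{R+1})$ otherwise. Both are $o(n)$.

*Correction.* Put $E_{R+1}=\nu^Rn^{-1/4}$ and $E_t=4kE_{t+1}+C\nu\lambda$. For $t=R+1,\dots,2$, we construct $\Delta^{(t)}$ such that, for every $j$,
$$
\Delta_j^{(t)}\text{ lies between }0\text{ and }\Delta_j,\qquad w_j^{(t)}|\Delta_j-\Delta_j^{(t)}|\le E_t.\tag{6}
$$
Start with $\Delta^{(R+1)}=0$. Given $\Delta^{(t+1)}$, compute from the probes, for $j\in S_t$,
$$
\begin{aligned}
\tilde\Delta_j&=\Delta_j^{(t+1)}+\eta_j^\top\mathbf W_2^\top\{\mathbf y_2-\mathbf W_2(\tilde\phi+\Delta^{(t+1)})\}/n_{t,2}\\
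&=\Delta_j-z_j^\top(\Delta-\Delta^{(t+1)})+\eta_j^\top\mathbf W_2^\top\boldsymbol\epsilon/n_{t,2}.
\end{aligned}
$$
The noise term is at most $C\lambda$ for all $j$, and $\Delta-\Delta^{(t+1)}$ is $2k$-sparse. So (5) and (6) give $w_j^{(t)}|\tilde\Delta_j-\Delta_j|\le E_t/2$.

Soft-threshold $\tilde\Delta_j$ at $E_t/(2w_j^{(t)})$ to obtain $\Delta_j^{(t)}$. This satisfies (6). For $j\notin S_t$, put $\Delta_j^{(t)}=0$. This also satisfies (6), because $w_j^{(t)}=\nu^R$ there.

Finally, let $\hat\phi=\tilde\phi+\Delta^{(2)}$. It is $2k$-sparse and within $n^{-1/4}$ of $\phi$. By (5) at $t=1$,
$$
|z_0^\top(\hat\phi-\phi)|\le2kE_2\le n^{o(1)}(\nu^Rn^{-1/4}+\nu\lambda)=o(n^{-1/2}).
$$
Again $V=O_p(n^{-1/2})$, and Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 3

We connect the outcome to a treatment-affected mediator by a chain of hidden layers of mediators. Each stage can uncover only one layer from each end. The sign of $\theta$ depends on the middle layer.

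**Construction.** Let $A$ be a fair coin, independent of $X$. Let the coordinates of $X$ be independent, with $X_1\in\{\pm1\}$ of mean $1/2$ and the others standard normal. Then $\mathbb E[XX^\top]=I$.

Let $u_1$ and $v_1$ be the coordinate vectors of the first two mediators. From the remaining mediators, form $2R-1$ disjoint blocks. Each block consists of $h$ groups of a common size $N\ge q/(2k)\ge q^{3/4}$. Choose one mediator uniformly from each group. Each block then gives a unit vector, with entries $h^{-1/2}$ at its chosen mediators. Name these layer vectors $u_2,\dots,u_R$, $o$, and $v_2,\dots,v_R$.

In the control arm, let $M=v_1X_1+N(0,I_q)$, and let $Y$ be independent standard normal noise.

In the treated arm, give $Y$ the index $0$ and set $(Y,M)=(I+\mathsf S)Z$. Here $Z\sim N(0,I_{q+1})$ is independent of $X$, $0<\alpha\le\rho$, and
$$
\mathsf S=\rho\,u_1e_0^\top+\alpha\sum_{t<R}(u_{t+1}u_t^\top+v_{t+1}v_t^\top)+\frac\alpha{\sqrt2}\,o\,(u_R\pm v_R)^\top .
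$$
The left vectors in this sum are orthonormal, as are the right vectors after normalization. So $\|\mathsf S\|_{\rm op}\le\rho$. The covariance of $(Y,M)$, and its submatrix $\Sigma=\operatorname{Cov}(M)$, have spectrum in $[(1-\rho)^2,(1+\rho)^2]$. Hence $\Omega=\operatorname{diag}(I_p,\Sigma)$ has condition number at most $\kappa$.

The matrix $\Sigma$ is tridiagonal on the span of $u_1,\dots,u_R,o,v_R,\dots,v_1$, and is the identity on the complement. We have
$$
\beta=0,\qquad\gamma=\rho\Sigma^{-1}u_1,\qquad\eta^*=(e_1,\Sigma^{-1}v_1)/2 .
$$
Both $\gamma$ and $\eta^*$ have at most $2Rh+2\le k$ nonzero entries, so these laws lie in $\mathcal P_0$.

Expand $\Sigma^{-1}v_1$ in powers of $I-\Sigma/(1+\rho)^2$. The $j$th term involves at most $j+1$ layers, and has norm at most $(1-1/\kappa)^j$. Summing gives $\|\eta^*\|_1\le C_\kappa\sqrt h$.

Let $\Theta$ be the precision matrix of $(Y,M)$. The Neumann series for $(I+\mathsf S)^{-1}e_0$ and $(I+\mathsf S)^{-1}v_1$ share only the direction $o$. Their inner product is therefore $e_0^\top\Theta v_1=\mp\rho\alpha^{2R}/2$. Since $v_1^\top\gamma=-e_0^\top\Theta v_1/\Theta_{00}$,
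$$
\theta=\bar X_1\,v_1^\top\gamma=\pm\frac{\rho\,\alpha^{2R}}{2\Theta_{00}}\,\bar X_1,\qquad\Theta_{00}\le(1-\rho)^{-2}.\tag{7}
$$

**Part (a).** Take
$$
\alpha^2=\min\Big\{\rho^2,\frac{h\log q}{8(T+\log n)}\Big\},\qquad\mathcal E_0=2T+3\log n.
$$
Then $\alpha^2\mathcal E_0/h\le\frac38\log q\le\frac12\log N$, so Lemma 4 applies. Put $\varkappa=C\sqrt{rh}\,N^{-1/4}+2/n$. Since $k\le\sqrt n$,
$$
R\varkappa\le Ck^{5/4}q^{-1/8}+2k/n\to0 .
$$

Let $Q^\pm$ be the two laws, averaged over the layer locations. Let $Q_t$ be the law obtained by keeping only the terms of $\mathsf S$ with left vectors among $u_1,\dots,u_t,v_2,\dots,v_t$. Under $Q_t$, the blocks of the later layers are pure noise.

Let $\mathbf Z$ be the matrix of the treated units' $Z$ vectors. Passing from $Q_t$ to $Q_{t+1}$ is the operation of Lemma 4, with $\zeta=\mathbf Zu_t$ in one block and $\zeta=\mathbf Zv_t$ in another.

Let $p_t$ be the $Q_t$-probability that no mediator in $u_t$ or $v_t$ is probed before stage $t$. Thus $p_1=1$. Run the design for $t$ stages under $Q_t$. Condition on the locations and on all columns of $\mathbf Z$ outside these two layers.

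Until one of the two layers is probed, their columns are seen only through arrays. As noted before Lemma 4, the successive values $w_i^\top\mathbf Zu_t$ are then independent standard normals. The same holds for $v_t$. In stage $t$ the arrays precede the probes. Since $\mathbb P(\chi_T^2>\mathcal E_0)\le1/n$, we obtain
$$
Q_t(\mathcal E\le\mathcal E_0)\ge p_t-2/n .
$$
Lemma 4 now gives $p_{t+1}\ge p_t-\varkappa$.

Apply Lemma 4 once more, to the middle layer, with $\zeta=\mathbf Z(u_R\pm v_R)/\sqrt2$. The same energy bound holds. So for every event $\mathcal A$ determined by the observations,
$$
Q^\pm(\mathcal A)\ge Q_R(\mathcal A)-R\varkappa .
$$
In particular, $Q^+(\hat\theta\le0)+Q^-(\hat\theta>0)\ge1-o(1)$. Since $\bar X_1\ge1/4$ with probability tending to one, (7) proves (a).

**Part (b).** Use the construction with $R=1$ and $h=\lfloor(k-2)/2\rfloor$, and let the design run to completion. The vector $\zeta=\mathbf Z(u_1\pm v_1)/\sqrt2$ satisfies $\|\zeta\|_\infty^2\le4\log n$ with probability tending to one.

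For single-specimen arrays, the $w_i$ are coordinate vectors. Hence $\mathcal E\le\mathcal E_0:=4T\log n$. For noisy arrays, $|w_i^\top\zeta|\le\|\zeta\|_\infty$, so the noisy version of Lemma 4 has $\mathcal E\le\mathcal E_0:=4T\log n/\varsigma^2$.

In either case take $\alpha^2=\min\{\rho^2,h\log N/(2\mathcal E_0)\}$, and conclude as in (a). ∎

### B.5 Proof of Corollary 1

The upper bounds are Theorems 1 and 2.

For claim 1, fix $\varepsilon\in(0,1)$ and let $T=\lfloor(1-\varepsilon)T^*\rfloor$. Any design with at most $T$ arrays can be viewed as having $T+1$ stages. Apply Theorem 3(a) with $h=\lceil8(T+\log n)/\log q\rceil$. This $h$ is bounded in terms of $\kappa$, so the laws lie in $\mathcal P_1$. The unavoidable error is $\rho^{2T+2}\ge\rho^2n^{-(1-\varepsilon)/2}$.

For claim 2, take $h=1$.

For claim 3, take $h=\lfloor(k-2)/(2R)\rfloor$. The term $n^{-1/2}$ follows from the two-point bound with $\gamma=0$ and $\beta=\pm e_1/\sqrt n$, which holds even with full data. ∎

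## C Proof of Additional Lemmas

**Lemma 2 (One cycle).** *Put $\bar K=2KL^m$. Suppose $G$ is symmetric, and its principal submatrices of order at most $\bar K$ have spectrum in $[\Lambda/\kappa_1,\Lambda]$. For $t\ge2$, let $\pi_t=\|(v_t)_{P_t^c}\|_{[\bar K]}/(\Lambda\|x_{t-1}\|)$. Define*
$$
\chi=\sqrt{\kappa_1}\Big\{2\rho_1^m+C_m\Big(L^{-1/2}+\sum_{t=2}^m\pi_t\Big)\Big\},\qquad\rho_1=\frac{\sqrt{\kappa_1}-1}{\sqrt{\kappa_1}+1},
$$
*where $C_m$ depends only on $m$ and $\kappa_1$.*

*(i) If $x$ and $x^*$ are $K$-sparse, $g=f-Gx$ and $S_0=\operatorname{supp}x$, then*
$$
\|H_K(x+\delta)-x^*\|\le2\chi\|x-x^*\|+2(1+\chi)\frac{\kappa_1\sqrt{2L^m}}{\Lambda}\|f-Gx^*\|_{[K]}.
$$

*(ii) For every input, $\|g-G\delta\|_{[K]}\le\kappa_1\chi\|g\|_{[\bar K]}$.*

*Proof.* Let $|D|\le K$, $F=S_m\cup D$ and $x_F=G_F^{-1}g_F$. We first show that
$$
\|\delta-x_F\|\le\chi\|x_F\|.\tag{8}
$$
Summing the block sizes gives $|F|\le\bar K$ and $|F\setminus S_t|\le2KL^{m-t}$. Each entry of $v_t$ in $P_t\setminus S_t$ has magnitude at most $\|x_t\|/\sqrt{KL^{m-t+1}}$. Hence
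$$
\|x_t-(v_t)_F\|\le\sqrt{2/L}\,\|x_t\|+\pi_t\Lambda\|x_{t-1}\|,
$$
where the last term is absent for $t=1$. For $t\ge2$ we have $(v_t)_F=G_Fx_{t-1}$. Induction gives $\|x_t\|\le\Lambda^{t-1}\|g_F\|$ and
$$
\|x_t-G_F^{t-1}g_F\|\le\Big(m\sqrt{2/L}+\sum_i\pi_i\Big)\Lambda^{t-1}\|g_F\|.
$$
The rescaled Chebyshev polynomial $\mathsf p(z)=1-\sum_{t=1}^m\mathsf p_tz^t$ satisfies $|\mathsf p|\le2\rho_1^m$ on $[1/\kappa_1,1]$. Put $\tilde x=\sum_t\mathsf p_t\Lambda^{-t}x_t$, which is supported on $S_m$. Comparing it with $x_F-\mathsf p(G_F/\Lambda)x_F$ gives $\|\tilde x-x_F\|\le\chi\|x_F\|/\sqrt{\kappa_1}$.

Among vectors supported on $S_m$, $\delta$ is closest to $x_F$ in the $G_F$-norm. This proves (8).

For (i), take $D=\operatorname{supp}x^*$. Then $x_F=x^*-x+G_F^{-1}(f-Gx^*)_F$. Combine (8) with $\|v\|_{[\bar K]}\le\sqrt{2L^m}\|v\|_{[K]}$ and $\|H_K(v)-x^*\|\le2\|v-x^*\|$.

For (ii), note that $(g-G\delta)_D=\{G_F(x_F-\delta)\}_D$ and $\|x_F\|\le\kappa_1\|g\|_{[\bar K]}/\Lambda$. Apply (8) and maximize over $D$. ∎

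**Lemma 3 (One array screens two vectors).** *Let $N=(8L)^3\bar K$, and suppose $\|v\|_{[2N]},\|v'\|_{[2N]}\le\Lambda$. Let $\xi$ be uniform on $[-1,1]$, and let $P$ index the $N$ largest entries of $|v+\xi v'|$. Then $\|v_{P^c}\|_{[\bar K]}$ and $\|v'_{P^c}\|_{[\bar K]}$ both have mean at most $\Lambda/\sqrt L$.*

*Proof.* Outside $P$, we have $|v_j+\xi v_j'|\le\vartheta:=2\Lambda/\sqrt N$. Put $y_j=\max(|v_j|,|v_j'|)$ and $D=\{j:y_j>8L\vartheta\}$. Then $|D|\le2N$, and so $\sum_{j\in D}y_j^2\le2\Lambda^2$.

Let $j\in D$. If $|v_j'|<y_j/2$, then $|v_j+\xi v_j'|>\vartheta$, so $j\in P$. Otherwise $\mathbb P(j\notin P)\le\vartheta/|v_j'|\le1/(4L)$. Therefore
$$
\mathbb E\|y_{P^c}\|_{[\bar K]}^2\le\bar K(8L\vartheta)^2+\frac{2\Lambda^2}{4L}=\frac{\Lambda^2}{L}.\qquad∎
$$

The last lemma concerns one step of the lower-bound construction. Its setting is as follows.

Consider at most $2h$ groups of $N\ge h^2$ mediators each. Under a law $Q$, their treated-arm values are i.i.d. standard normal and independent of a *background*. The background consists of all other data, the earlier layers and the design's random seed.

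Let $S$ contain one uniformly chosen mediator from each group. Form $Q'$ by adding $\alpha h^{-1/2}\zeta^{(j)}$ to the treated column $j$, for each $j\in S$. Each $\zeta^{(j)}$ is a function of the background.

Run a design with at most $r$ probes for a given number of stages. The control contribution to each array is part of the background. Orthonormalize the treated parts of the pooling weights in order, dropping redundant arrays, and call the results $w_1,w_2,\dots$. This loses no information.

Under $Q$, given the background and the past, each unprobed column has known projections on the earlier $w_i$. On their orthogonal complement it is standard Gaussian, independently across columns. So the answers $f_{ij}$ to $w_i$, at unprobed columns $j$, are conditionally i.i.d. $N(0,1)$. Define the *energy*
$$
\mathcal E=\max_j\sum_i(w_i^\top\zeta^{(j)})^2 .
$$

**Lemma 4 (Hiding a layer).** *Suppose $\alpha^2\mathcal E_0/h\le\frac12\log N$. For any event $\mathcal A$ determined by the observations,*
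$$
Q'(\mathcal A,\ S\text{ is not probed})\ge Q(\mathcal A,\ \mathcal E\le\mathcal E_0)-C\sqrt{rh}\,N^{-1/4}.
$$
*For noisy arrays, the same holds with the original treated weights in place of the $w_i$, and with $\mathcal E$ divided by $\varsigma^2$.*

*Proof.* Put $\mu_{ij}=\alpha h^{-1/2}w_i^\top\zeta^{(j)}$ if $j$ is unprobed before array $i$ and the energy through array $i$ is at most $\mathcal E_0$. Otherwise put $\mu_{ij}=0$. These variables are determined before array $i$ is answered, and $\sum_i\mu_{ij}^2\le\frac12\log N$. Define
$$
\mathcal L_S=\exp\sum_{j\in S}\sum_i\big(\mu_{ij}f_{ij}-\mu_{ij}^2/2\big).
$$
On the event that $S$ is unprobed and $\mathcal E\le\mathcal E_0$, this is the likelihood ratio of the observations, given $S$ and the background.

Under $Q$, both $\mathcal L_S$ and $\mathcal L_S\mathcal L_{S'}\exp(-\sum_{j\in S\cap S'}\sum_i\mu_{ij}^2)$ are terminal values of mean-one martingales. Hence $\mathbb E_Q\mathcal L_S\mathcal L_{S'}\le N^{|S\cap S'|/2}$.

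Let $\bar{\mathcal L}$ be the average of $\mathcal L_S$ over all $S$, and let $\bar{\mathcal L}_j$ be its average over $S\ni j$. Two independent choices of $S$ agree in each group with probability $1/N$, independently across groups. So
$$
\mathbb E_Q\bar{\mathcal L}^2\le e^{2h/\sqrt N},\qquad\mathbb E_Q\bar{\mathcal L}_j^2\le\sqrt N\,e^{2h/\sqrt N}.
$$
The first bound gives $\mathbb E_Q|\bar{\mathcal L}-1|\le C\sqrt h\,N^{-1/4}$.

Let $P$ be the set of probed mediators in these groups. Under $Q$, the set $S$ is independent of the observations and the background. By Cauchy–Schwarz,
$$
\mathbb E_Q[\mathcal L_S1\{S\cap P\ne\emptyset\}]\le\frac1N\mathbb E_Q\sum_{j\in P}\bar{\mathcal L}_j\le\frac1N\Big(r\sum_j\mathbb E_Q\bar{\mathcal L}_j^2\Big)^{1/2}\le C\sqrt{rh}\,N^{-1/4}.
$$
The left side of the lemma is at least
$$
\mathbb E_Q[\bar{\mathcal L}\,1\{\mathcal A,\ \mathcal E\le\mathcal E_0\}]-\mathbb E_Q[\mathcal L_S1\{S\cap P\ne\emptyset\}],
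$$
and the claim follows.

For noisy arrays, add the unshifted columns to the background. Let $f_{ij}$ be the array's answer minus its unshifted noiseless value, divided by $\varsigma$. Under $Q$, these are conditionally i.i.d. standard normal. Under $Q'$, those with $j\in S$ have mean $\alpha h^{-1/2}w_i^\top\zeta^{(j)}/\varsigma$. The rest of the proof is unchanged. ∎
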